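\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SZO}{\mathsf{SZO}}
\newcommand{\SFO}{\mathsf{SFO}}
\newcommand{\SSO}{\mathsf{SSO}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Hess}{\mathsf{Hess}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Nd}{N_{\mathrm{det}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{First- and Second-Order Adaptive Regularization with Rarely Accurate Oracles: Optimal High-Probability Complexity}
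\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of minimizing a nonconvex function with Lipschitz Hessian depends on the reliability of its stochastic oracles. Gradient and Hessian estimates are accurate with probabilities $p_1$ and $p_2$ and are arbitrary otherwise. The known high-probability $O(\epsilon^{-3/2})$ bounds for stochastic adaptive regularization with cubics (SARC) require $p_1+p_2>3/2$ and function value noise of order $\epsilon^{3/2}$. At this noise level, we give adaptive methods that work for all $p_1,p_2>0$. They reach a first-order stationary point in $O\big((p_1^{-1}+p_1^{-2/3}p_2^{-1/3})\epsilon^{-3/2}\big)$ oracle calls and a second-order one in $O\big((p_1^{-1}+p_2^{-1})\epsilon^{-3/2}\big)$ calls, with exponential tails. The methods tolerate irreducible derivative errors, and for such oracles we prove that both bounds are optimal among randomized algorithms up to absolute constants. When $p_1>1/2$, the same rates hold in expectation for any level of function value noise.
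\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\R^m}\phi(x)
\]
for a possibly nonconvex objective with the following regularity.

\begin{assumption}\label{ass:phi}
$\phi\in C^2(\R^m)$, $\phi\ge\phi^*$ for some $\phi^*\in\R$, and $\nabla^2\phi$ is $L_H$-Lipschitz in the operator norm.
\end{assumption}

Let $x_0$ be the starting point and $\Delta=\phi(x_0)-\phi^*$. A point $x$ is \emph{$(\epsilon,\gamma)$-stationary} if $\norm{\nabla\phi(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2\phi(x))\ge-\gamma$. For $\gamma=\infty$ we say \emph{$\epsilon$-stationary}. With exact information, the optimal number of evaluations for either $\gamma=\infty$ or $\gamma=\sqrt{L_H\epsilon}$ is of order
\[
\Nd=\Delta\sqrt{L_H}\,\epsilon^{-3/2};
\]
see \cite{NP,CDHS}. Here all information comes from the three oracles below. Each guarantee holds conditionally on everything that precedes the call, so the errors may be biased and may be chosen adaptively.

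\medskip
{\bf Stochastic zeroth-order oracle} ($\SZO(\epsilon_f)$). On input $x$, it returns $f(x)$ with
\[
\E\exp\big(|f(x)-\phi(x)|/\epsilon_f\big)\le2 .
\]

{\bf Stochastic first-order oracle} ($\SFO(p_1,\kappa_g,\epsilon_g)$). On input $x$ and $\mu_1>0$, it returns $g(x)$ with
\[
\P\big(\norm{g(x)-\nabla\phi(x)}\le\max\{\epsilon_g,\kappa_g\mu_1\}\big)\ge p_1 .
\]

{\bf Stochastic second-order oracle} ($\SSO(p_2,\kappa_H,\epsilon_H)$). On input $x$ and $\mu_2>0$, it returns a symmetric matrix $H(x)$ with
\[
\P\big(\norm{H(x)-\nabla^2\phi(x)}\le\max\{\epsilon_H,\kappa_H\mu_2\}\big)\ge p_2 .
\]

We call $p_1,p_2\in(0,1]$ the \emph{reliabilities}. An algorithm is never told which answers are accurate. The oracles of Scheinberg and Xie \cite{SX} are the special case $\epsilon_g=\epsilon_H=0$ and $p_i=1-\delta_i$. Their tail bound $\P(|f(x)-\phi(x)|\ge t)\le e^{\lambda(a-t)}$ gives an $\SZO$ with $\epsilon_f=4(a+1/\lambda)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

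\medskip\noindent\textbf{Related work.}
Adaptive cubic regularization \cite{CGT} was analyzed with probabilistic models and exact function values in \cite{CS}. The closest work to ours is \cite{SX}, which allows all three oracles to be stochastic. It proves that SARC computes a first- or second-order stationary point in $O(\epsilon^{-3/2})$ iterations, with an exponential tail. This requires $p_1+p_2>3/2$, an accuracy $\epsilon$ of order at least $\epsilon_f^{2/3}$, an $L$-Lipschitz gradient, and $\epsilon_g=\epsilon_H=0$.

Irreducible derivative errors are covered by the trust-region and negative curvature methods of \cite{CBS,BBD}. Reliabilities below $1/2$ are covered by \cite{GRVZ} for exact function values and by \cite{SX2} for noisy ones. These methods do not attain the exponent $3/2$. The adaptive methods of \cite{GJT,HST} do attain it, the latter up to logarithms, but they impose moment conditions on the derivative errors.

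A separate line of work reuses one \emph{exact} Hessian over many steps \cite{DCJ,ABSZ,CLLZ}. The NALEN method of Chen, Liu, Luo and Zhang \cite{CLLZ}, which builds on \cite{CMO,JMP}, needs $O(M+M^{1/3}\Nd)$ exact gradients if it takes one Hessian every $M$ steps and knows $L_H$. Wu et al.\ \cite{Wu} prove a matching lower bound for exact queries. The exponent $1/3$ in our results originates in this trade-off, and our first-order inner iteration is a variant of NALEN.

\medskip\noindent\textbf{Our contributions.}
We give two methods that do not know $L_H$, $\kappa_g$, $\kappa_H$ or $\Delta$, do not need a Lipschitz gradient, and tolerate $\epsilon_g$ of order $\epsilon$ and $\epsilon_H$ of order $\sqrt{L_H\epsilon}$. In the summary below we take $\kappa_g$, $\kappa_H$ and the initial regularization to be $O(L_H)$, and we show leading terms only.
\begin{enumerate}
\item For \emph{all} $p_1,p_2>0$ and $\epsilon\ge CL_H^{1/3}\epsilon_f^{2/3}$, the numbers of oracle calls to reach an $\epsilon$-stationary point and an $(\epsilon,\sqrt{L_H\epsilon})$-stationary point are, respectively,
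\begin{equation}\label{eq:headline}
O\Big(\Big(\frac1{p_1}+\frac1{p_1^{2/3}p_2^{1/3}}\Big)\Nd\Big)
\qquad\text{and}\qquad
O\Big(\Big(\frac1{p_1}+\frac1{p_2}\Big)\Nd\Big),
\end{equation}
with exponential tails (Theorems \ref{thm:first} and \ref{thm:second}). The attainable accuracy does not depend on $p_1$ or $p_2$.
\item For this class of oracles, no randomized algorithm improves either bound by more than an absolute constant (Theorem \ref{thm:lower}). With reliable gradients, unreliable Hessians therefore cost a factor $p_2^{-1/3}$ for first-order stationarity and a factor $p_2^{-1}$ for second-order stationarity.
\item If $p_1>1/2$, the restriction on $\epsilon_f$ can be dropped. In expectation minimization, this replaces the $O(\epsilon^{-9/2})$ function samples of \cite{SX} by an expected number independent of $\epsilon$ (Theorem \ref{thm:sample}).
\end{enumerate}

The main difficulty is that an accelerated method needs long runs of good gradients, and making each of them accurate by repetition loses a logarithmic factor. We avoid this with a hierarchy of randomized \emph{audits}, which use the fact that $\nabla\phi$ is almost affine along a short trajectory. Checking and rewinding are classical in noisy computation \cite{FRPU,Sch}, and testing random subsets goes back to \cite{Fre}. Individual estimates are chosen by a tournament that adapts the farthest-pair elimination rule of \cite{MS} to noisy comparisons.

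\medskip\noindent\textbf{Paper structure.}
Section \ref{sec:first} presents and analyzes the first-order method. Section \ref{sec:second} changes its inner step to obtain second-order guarantees. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:sample} counts samples in expectation minimization.

\section{First-Order Audited Regularization}\label{sec:first}

Fix $\theta=10^{-6}$ and $K\in\{1,2,4,\dots\}$. To a regularization parameter $\sigma>0$ we attach a radius, a unit of progress and an error tolerance:
\[
r=r(\sigma)=\min\{\sqrt{\epsilon/\sigma},\,\gamma/\sigma\},\qquad h=h(\sigma)=\sigma r^3,\qquad \eta=40\theta\sigma r^2 .
\]
In this section $\gamma=\infty$. We keep $\gamma$ in the notation because only Lemma \ref{lem:stage} uses this choice.

The method runs in one of two modes. \emph{Mode F} checks derivative estimates against function values and permits any $p_1$; we then set $\chi=1$. \emph{Mode G} checks them against further gradient estimates and requires $p_1>1/2$; we then set $\chi=(2p_1-1)^{-2}$. We call $\sigma$ \emph{allowed} if $\epsilon_g\le\theta\sigma r^2$ and, in mode F, also $\epsilon_f\le\theta h$. Both right-hand sides are nonincreasing in $\sigma$. Finally, let
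\[
Q=\frac K{p_1}+\frac1{K^2p_2}.
\]
The method has three components.

\medskip\noindent\textbf{Tournaments.}
For a unit vector $u$, write $v[u]=u^Tv$ if $v$ is a vector and $v[u]=u^Tvu$ if $v$ is a symmetric matrix. In both cases $\norm v=\max_u|v[u]|$. A \emph{probe} estimates $\nabla\phi(x)[u]$ or $\nabla^2\phi(x)[u]$ from fresh oracle calls. In mode F the two probes are
\[
\frac{f(x+ru)-f(x-ru)}{2r}\qquad\text{and}\qquad\frac{f(x+ru)-2f(x)+f(x-ru)}{r^2}.
\]
In mode G they are $d(x)$ and $(d(x+ru)-d(x-ru))/(2r)$, where $d(z)$ is a median of $\lceil8\chi\rceil$ values $u^Tg(z)$. All calls use $\mu_1=r^2$ and $\mu_2=r$.

For $b\ge1$, the routine $\Grad(x,b)$ draws $\lceil2b/p_1\rceil$ candidates from $\SFO$ at $x$ and gives each one token. A candidate is alive while it has a token. While at least two are alive, the routine takes a living pair $v,v'$ at maximal distance and probes along a unit vector $u$ with $|(v-v')[u]|=\norm{v-v'}$. Whichever of $v[u]$, $v'[u]$ is nearer to the probe determines the winner, with ties broken arbitrarily. The winner gains one token. The loser gives up two tokens, or its only one. The last survivor is returned. The routine $\Hess(x,b)$ does the same with $\lceil2b/p_2\rceil$ candidates from $\SSO$.

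\medskip\noindent\textbf{Stages.}
A stage starts at a point $y=y_1$, computes $H=\Hess(y,9)$, and takes steps $t=1,\dots,K^3$. These are divided into $K^2$ \emph{epochs} of $K$ steps. Let $D=r/K$ and $\lambda=2K^2\eta/r$, and let $\Pi$ be the projection onto $\{s:\norm s\le D\}$. Set $v_t=0$ at the first step of an epoch and $v_t=v_{t-1}^+$ otherwise. Step $t$ \emph{requests} a gradient estimate $\tilde g_t$ at $y_t+v_t/2$ and computes
\begin{equation}\label{eq:step}
s_t\in\arg\min_{\norm s\le D}\ \tilde g_t^Ts+\tfrac14(s-v_t)^TH(s-v_t)+\tfrac\lambda2\norm{s-v_t}^2 .
\end{equation}
It then requests an estimate $g_t$ at $w_t=y_t+s_t/2$ and sets
\[
v_t^+=\Pi(v_t-g_t/\lambda),\qquad y_{t+1}=y_t+s_t .
\]
The \emph{trial point} of an epoch is the mean of its points $w_t$. The estimated change in $\phi$ over the stage is $A=\sum_tg_t^Ts_t$. The stage ends at $y^+=y_{K^3+1}$ if $A\le0$ and at $y^+=y$ otherwise.

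\medskip\noindent\textbf{Audits.}
Let $b_j=24(j+1)^2$ and $\tau_j=2^{6j^2}\eta$. The recursive routine $\Run(j)$ advances a sequence of stages through its next $2^j$ requests, which we call a \emph{block of level $j$}.
\begin{itemize}
\item $\Run(0)$ advances to the next request, computing $H$ first if a stage begins. It answers the request, at a point $w$, with $\Grad(w,b_0)$.
\item For $j\ge1$, $\Run(j)$ saves the current state, calls $\Run(j-1)$ twice, and performs $b_j$ tests. If any test raises an alarm, it restores the saved state and makes a new attempt with fresh oracle calls. Otherwise it returns.
\end{itemize}
A test draws a fresh, uniformly random subset of the requests in the block. If the subset is nonempty, let $\bar w$ and $\bar g$ be the means of its points and of its answers. The test raises an alarm if
\begin{equation}\label{eq:alarm}
\norm{\bar g-\Grad(\bar w,b_j)}>\tau_{j-1}+4^j\eta .
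\end{equation}

\medskip
Algorithm \ref{alg:first} combines these components. The absolute constant $C_0$ is fixed in the proof of Lemma \ref{lem:audit}.

\begin{algorithm2e}[ht]
\caption{First-Order Audited Adaptive Regularization}\label{alg:first}
\textbf{Input:} the oracles and $p_1,p_2,\epsilon_f,\epsilon_g$; a mode; $x_0$, $\epsilon$, $K$, $\sigma_0>0$ and an integer $\omega\ge1$.

\textbf{Repeat for} $k=0,1,\dots$

\textbf{1. Run audited stages.} Let $h_k=h(\sigma_k)$, and let $n_k$ be the least power of two with $n_k\ge\max\{K^2,\epsilon_f/(\theta h_k)\}$. Starting from $x_k$, execute $n_k/K^2$ consecutive stages with $\sigma=\sigma_k$ by calling $\Run(J)$, where $2^J=2Kn_k$. Abandon this as soon as it would exceed $C_0\chi Qn_k$ oracle calls. If it is not abandoned, report the $n_k$ trial points and let $x_k^+$ be the end of the last stage.

\textbf{2. Test the decrease.} The iteration is \emph{successful} if Step 1 was not abandoned and fresh values satisfy $f(x_k)-f(x_k^+)\ge n_kh_k/400$.

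\textbf{3. Move.} Set $x_{k+1}=x_k^+$ after a success and $x_{k+1}=x_k$ otherwise.

\textbf{4. Adapt.} After a success, set $\sigma_{k+1}=\max\{2^{-1/\omega}\sigma_k,\sigma_0\}$. Otherwise set $\sigma_{k+1}=2^{1/\omega}\sigma_k$ if this value is allowed, and $\sigma_{k+1}=\sigma_k$ if it is not.
\end{algorithm2e}

The analysis uses the following threshold, which the algorithm does not know:
\begin{equation}\label{eq:sbar}
\bar\sigma=\max\Big\{\sigma_0,\ \frac{L_H+\kappa_g+\kappa_H}\theta,\ \frac{\epsilon_H^2}{\theta^2K^4\epsilon}\Big\}.
\end{equation}

\begin{assumption}\label{ass:noise}
The value $2\bar\sigma$ is allowed, and $\epsilon_H\le\theta\gamma$.
\end{assumption}

For $\gamma=\infty$ this says that $\epsilon\ge\epsilon_g/\theta$ and, in mode F only, that $\epsilon\ge(2\bar\sigma)^{1/3}(\epsilon_f/\theta)^{2/3}$. Assumptions \ref{ass:phi} and \ref{ass:noise} are in force throughout Sections \ref{sec:first} and \ref{sec:second}. Every $\sigma_k$ is then allowed. We call $\sigma$ \emph{large} if it is allowed and $\sigma\ge\bar\sigma$. For large $\sigma$ the definitions give
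\begin{equation}\label{eq:large}
\max\{L_Hr^2,\epsilon_g,\kappa_gr^2\}\le\frac\eta{40},\qquad
\max\{\epsilon_H,\kappa_Hr\}\le\frac{K^2\eta}{40r},\qquad
\epsilon_f\le\frac{\eta r}{40}\ \text{ in mode F}.
\end{equation}

\subsection{Deterministic Properties of Algorithm \ref{alg:first}}

By Assumption \ref{ass:phi}, the quadratic Taylor model of $\phi$ has error at most $L_H\norm s^3/6$ at displacement $s$, and the linear model of $\nabla\phi$ has error at most $L_H\norm s^2/2$. Expanding around $y+s/2$, and around the mean $\bar w$ of points $w_1,\dots,w_n$, we obtain
\begin{align}
|\phi(y+s)-\phi(y)-s^T\nabla\phi(y+s/2)|&\le L_H\norm s^3/24,\label{eq:mid}\\
\Big\lVert\frac1n\sum_i\nabla\phi(w_i)-\nabla\phi(\bar w)\Big\rVert&\le\frac{L_H}2\max_{i,j}\norm{w_i-w_j}^2.\label{eq:mean}
\end{align}

Let $e_t$ and $\tilde e_t$ be the norms of the errors in $g_t$ and $\tilde g_t$. The \emph{error of a stage} is
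\[
\sE=\frac1{K\eta^2}\sum_{t=1}^{K^3}(e_t^2+\tilde e_t^2).
\]
Since $e_t\le\eta/2+e_t^2/(2\eta)$, we have
\begin{equation}\label{eq:l1}
D\sum_te_t\le\tfrac12\eta r(K^2+\sE).
\end{equation}
The matrix of a stage is \emph{accurate} if $\norm{H-\nabla^2\phi(y)}\le K^2\eta/r$.

\begin{definition}[True iteration]
Iteration $k$ is \textbf{true} if Step 1 is not abandoned, the errors of the stages that it finally retains sum to at most $4n_k$, and at least half of these stages have an accurate matrix.
\end{definition}

A true iteration may contain many inaccurate estimates. The next two lemmas bound the harm done by any stage and the gain from a stage with an accurate matrix.

\begin{lemma}[Bounded harm of a stage]\label{lem:harm}
If $\sigma$ is large, every stage satisfies
\[
\phi(y^+)-\phi(y)\le\min\{A,0\}+\eta r(K^2+\sE).
\]
\end{lemma}
\begin{proof}
If $A>0$, the left side is zero. Otherwise \eqref{eq:mid} bounds it by $A+D\sum_te_t+L_Hr^3/24$. Now use \eqref{eq:l1} and \eqref{eq:large}.
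\end{proof}

\begin{lemma}[Gain of a stage with an accurate matrix]\label{lem:stage}
Let $\sigma$ be large. If the matrix of a stage is accurate and none of its trial points is $(\epsilon,\gamma)$-stationary, then
\begin{equation}\label{eq:gain}
A\le-K^2h/81+3\eta r(K^2+\sE).
\end{equation}
\end{lemma}
\begin{proof}
We follow the extragradient argument of \cite{CLLZ} and keep track of the errors. The stage stays in the ball of radius $K^2r$ around $y$. On this ball $\norm{\nabla^2\phi-H}\le K^2\eta/r+L_HK^2r\le\lambda$. Hence the prediction $\hat g_t=\tilde g_t+H(s_t-v_t)/2$ satisfies
\begin{equation}\label{eq:hint}
\norm{g_t-\hat g_t}\le e_t+\tilde e_t+\tfrac\lambda2\norm{s_t-v_t}.
\end{equation}
Let $\norm u\le D$. The first-order optimality conditions for $s_t$ and $v_t^+$ give
\begin{align*}
\hat g_t^T(s_t-v_t^+)&\le\tfrac\lambda2\big(\norm{v_t^+-v_t}^2-\norm{s_t-v_t}^2-\norm{s_t-v_t^+}^2\big),\\
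g_t^T(v_t^+-u)&\le\tfrac\lambda2\big(\norm{v_t-u}^2-\norm{v_t^+-u}^2-\norm{v_t^+-v_t}^2\big).
\end{align*}
The first of these does not require \eqref{eq:step} to be convex. By Young's inequality and \eqref{eq:hint},
\[
(g_t-\hat g_t)^T(s_t-v_t^+)\le\tfrac3{2\lambda}(e_t^2+\tilde e_t^2)+\tfrac{3\lambda}8\norm{s_t-v_t}^2+\tfrac\lambda2\norm{s_t-v_t^+}^2 .
\]
Adding the three inequalities yields
\[
g_t^T(s_t-u)\le\tfrac3{2\lambda}(e_t^2+\tilde e_t^2)+\tfrac\lambda2\big(\norm{v_t-u}^2-\norm{v_t^+-u}^2\big).
\]

Fix an epoch, let $\bar g$ be the mean of its $g_t$, and choose $u$ with $\bar g^Tu=-D\norm{\bar g}$. Over the epoch, the last term telescopes to at most $\lambda D^2/2=\eta r$. The points $w_t$ of the epoch are within $r$ of one another, and their mean is not $\epsilon$-stationary. So \eqref{eq:mean} gives $\norm{\bar g}\ge\epsilon-\eta/2-K^{-1}\sum e_t$. With all sums over the epoch, we get
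\[
\sum g_t^Ts_t\le-\epsilon r+\tfrac32\eta r+D\sum e_t+\tfrac3{2\lambda}\sum(e_t^2+\tilde e_t^2).
\]
Now add the $K^2$ epochs. The last terms total $3\eta r\sE/(4K)$. Using \eqref{eq:l1} and $\epsilon r=h$, we find $A\le-K^2h+2\eta r(K^2+\sE)$, which implies \eqref{eq:gain}.
\end{proof}

\begin{corollary}[Progress on true iterations]\label{cor:progress}
If $\sigma_k$ is large and iteration $k$ is true, then it reports an $(\epsilon,\gamma)$-stationary point or $\phi(x_k^+)\le\phi(x_k)-n_kh_k/200$.
\end{corollary}
\begin{proof}
Suppose that no such point is reported. Apply Lemma \ref{lem:harm} to all $n_k/K^2$ stages and \eqref{eq:gain} to those with an accurate matrix. This gives
\[
\phi(x_k^+)-\phi(x_k)\le-\frac{n_kh_k}{162}+4\eta r(n_k+4n_k)=-\Big(\frac1{162}-800\theta\Big)n_kh_k\le-\frac{n_kh_k}{200}.\qedhere
\]
\end{proof}

\subsection{Stochastic Properties of Algorithm \ref{alg:first}}

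We next show that, for large $\sigma_k$, an iteration is true with probability close to one, however small $p_1$ and $p_2$ are. Statements about a routine are conditional on the history at the moment it is called.

\begin{lemma}[Accuracy of a tournament]\label{lem:tournament}
The routines $\Grad(x,b)$ and $\Hess(x,b)$ use at most $C\chi b/p_1$ and $C\chi b/p_2$ oracle calls. If $\sigma$ is large, their errors are at most $\eta$ and $K^2\eta/r$, respectively, each with probability at least $1-e^{-b}$.
\end{lemma}
\begin{proof}
Let $M$ be the number of candidates. Every match lowers the number of tokens plus the number of living candidates by at least one. There are thus at most $2M$ matches, which proves the cost bounds.

Put $(\alpha,p)=(\eta/40,p_1)$ for gradients and $(\alpha,p)=(K^2\eta/(40r),p_2)$ for Hessians. We claim that a probe has error at most $17\alpha$ with probability at least $7/8$. In mode F, all its function errors are at most $4\epsilon_f$ with probability at least $1-6e^{-4}>7/8$. The two probes then have errors at most $4\epsilon_f/r+L_Hr^2/6$ and $16\epsilon_f/r^2+L_Hr/3$. In mode G, the Azuma--Hoeffding inequality shows that a median has error at most $\eta/40$ with probability at least $1-e^{-4}$. If both medians in the Hessian probe are this accurate, its error is at most $\eta/(40r)+L_Hr/2$. The claim now follows from \eqref{eq:large}.

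Call a candidate \emph{good} if its error is at most $\alpha$, and let $Z$ be the number of tokens held by good candidates. Initially $\E\,2^{-Z}\le(1-p/2)^M\le e^{-b}$. Consider a match played while the living candidates have diameter greater than $36\alpha$. At most one participant is good. If neither is, $Z$ does not change. If $v$ is good and the probe has error at most $17\alpha$, then $v[u]$ is within $18\alpha$ of the probe and $v'[u]$ is not, so $v$ wins. Since $\frac78\cdot\frac12+\frac18\cdot4<1$, the process $2^{-Z}$ is a supermartingale until the diameter is first at most $36\alpha$.

By optional stopping, $Z=0$ at that time with probability at most $e^{-b}$. Otherwise a good candidate is alive, and every living candidate, including the eventual survivor, has error at most $37\alpha$.
\end{proof}

The requests themselves are answered with the constant confidence parameter $b_0$, so a fixed fraction of the answers may be arbitrarily wrong. The audits control this at a constant overhead, because a very large error can survive only if audits at many levels miss it.

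\begin{lemma}[Audits make iterations true]\label{lem:audit}
There is an absolute constant $C_0$ such that, if $\sigma_k$ is large, iteration $k$ is true with conditional probability at least $1-1/250$.
\end{lemma}
\begin{proof}
We analyze $\Run(J)$ without the budget and impose the budget at the end. Call a block of level $j$ \emph{sound} if all its answers have error at most $\tau_j$. Put $q_j=2^{1-b_j}$.

\emph{One audit.} Let $j\ge1$. A block of level $j$ consists of $2^{j-1}$ steps. It either lies within one stage or consists of whole stages. In both cases its request points are within $2^{j-1}D$ of its first $y_t$, so they have diameter at most $2^jr$. Suppose that the call to $\Grad$ in a test has error at most $\eta$. By \eqref{eq:mean} and \eqref{eq:large}, the left side of \eqref{eq:alarm} then differs from the norm of the mean error vector of the subset by at most $\eta+4^j\eta/80\le4^j\eta$.

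If both halves of the block are sound, such a test raises no alarm. Suppose instead that the block is unsound, and fix a request with error above $\tau_j$. Pair the subsets that differ only in this request. In each pair, at least one subset has error vectors whose sum has norm above $\tau_j/2$. The mean error of that subset has norm above
\[
2^{-j-1}\tau_j\ge\tau_{j-1}+2\cdot4^j\eta ,
\]
where we used $6j^2-j-2\ge\max\{6(j-1)^2,2j+1\}$. Drawing such a subset raises an alarm.

By Lemma \ref{lem:tournament}, some call to $\Grad$ in the $b_j$ tests is inaccurate with probability at most $b_je^{-b_j}$. So, except with probability $b_je^{-b_j}+2^{-b_j}\le q_j$, the audit accepts if both halves are sound and rejects if the block is unsound.

\emph{Number of attempts.} We show by induction that $\Run(j)$ returns an unsound block with probability at most $2q_j$. For $j=0$ this is Lemma \ref{lem:tournament}. For $j\ge1$, each attempt is rejected with conditional probability at most $\pi_j=4q_{j-1}+q_j$. The expected number of attempts is therefore at most $(1-\pi_j)^{-1}\le2$. Each attempt accepts an unsound block with conditional probability at most $q_j$, which completes the induction.

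Since $\sum_j\pi_j\le1/2$, we have $\prod_j(1-\pi_j)^{-1}\le2$. Hence, over the whole of $\Run(J)$, each of the $2^{J-j}$ block positions of level $j$ is attempted at most twice in expectation.

\emph{Gradient errors.} Let $U_j$ count all calls to $\Run(j)$ that return an unsound block, including blocks discarded later. Then $\E U_j\le4q_j2^{J-j}$. Suppose that the final block of level $J$ is sound, which fails with probability at most $2q_J$. For a retained answer with error above $\tau_0=\eta$, let $j+1$ be the lowest level at which its retained block is sound. Its error is at most $\tau_{j+1}$, and it lies in an unsound block of level $j$. The squared errors of the retained answers therefore sum to at most $2^J\eta^2+X$, where
\[
X=\sum_{j<J}U_j2^j\tau_{j+1}^2,\qquad
\E X\le8\cdot2^J\eta^2\sum_{j\ge0}2^{-12(j+1)^2}\le\frac{2^J\eta^2}{500}.
\]
By Markov's inequality, $X\le2^J\eta^2$ except with probability $1/500$. The stage errors then sum to at most $2^{J+1}/K=4n_k$.

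\emph{Hessian errors.} The expected number of calls to $\Hess$, discarded ones included, is at most $2n_k/K^2$. Each is inaccurate with conditional probability at most $e^{-9}$. By Markov's inequality, more than half of the retained matrices are inaccurate with probability at most $4e^{-9}$.

\emph{Cost.} The expected number of oracle calls is at most
\[
C\chi\Big(\sum_{j=0}^J\frac{2^{J-j}b_j^2}{p_1}+\frac{n_k}{K^2p_2}\Big)\le C'\chi Qn_k
\]
for an absolute constant $C'$. With $C_0=1000C'$, the budget is exceeded with probability at most $1/1000$. Finally, $2q_J+1/500+4e^{-9}+1/1000<1/250$.
\end{proof}

As in \cite{SX}, we measure the time until a stationary trial point is computed. The algorithm does not have to recognize that point.

\begin{definition}[Stopping times]
$T$ is the number of iterations up to and including the first one that reports an $(\epsilon,\gamma)$-stationary point. $N_{\epsilon,\gamma}$ is the total number of calls to the three oracles up to that report, where every reported point is also charged as one call. We write $N_\epsilon=N_{\epsilon,\infty}$.
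\end{definition}

Let $\sF_k$ be the history before iteration $k$, so that $\{T>k\}\in\sF_k$. Let $\sigma^*$ be the least number of the form $2^{i/\omega}\sigma_0$, $i\in\mathbb Z$, with $\sigma^*\ge\bar\sigma$. Since $\sigma^*\le2\bar\sigma$, it is large. Define
\[
\ell_k=\omega\log_2\frac{\sigma_k}{\sigma^*}\in\mathbb Z,\qquad
G=\max\Big\{K^2h(\sigma^*),\frac{\epsilon_f}\theta\Big\},\qquad
V_k=\frac{800(\phi(x_k)-\phi^*)}G+|\ell_k|,
\]
and put $\ell_k^+=\max\{\ell_k,0\}$.

\begin{theorem}\label{thm:process}
The process generated by Algorithm \ref{alg:first} has the following properties.
\begin{itemize}
\item[(i)] On $\{\ell_k\ge0\}$, $\P(\text{iteration $k$ is unsuccessful and }T>k+1\mid\sF_k)\le1/200$.
\item[(ii)] $\P(T>t)\le e^{V_0-t/2}$ for all integers $t\ge0$. In particular, $\E T\le C(1+V_0)$.
\item[(iii)] $\E\sum_{k<T}64^{\ell_k^+}\le130\,\E T$.
\end{itemize}
\end{theorem}
\begin{proof}
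Let $E_k$ be the sum of the two absolute function errors in Step 2, with $E_k=0$ if Step 1 is abandoned. Conditionally on Step 1, $\E e^{E_k/\epsilon_f}\le4$.

(i) By Corollary \ref{cor:progress}, the event requires that the iteration is not true or that $E_k>n_kh_k/400\ge2500\epsilon_f$. By Lemma \ref{lem:audit}, its probability is at most $1/250+4e^{-2500}$.

(ii) Put $W_k=800E_k/G$. Jensen's inequality gives $\E[e^{W_k}\mid\sF_k]\le4^{800\theta}\le1.01$. There are four cases.
\begin{itemize}
\item Success with $\ell_k\le0$. Here $n_kh_k\ge G$, so the first term of $V_k$ changes by at most $W_k-2$. The second grows by at most $1$.
\item Success with $\ell_k>0$. The first term grows by at most $W_k$, and the second falls by $1$.
\item Failure with $\ell_k<0$. The increase of $\sigma_k$ is allowed, so $V_{k+1}=V_k-1$.
\item Failure with $\ell_k\ge0$. Here $V_{k+1}\le V_k+1$.
\end{itemize}
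In the first three cases $V_{k+1}-V_k\le W_k-1$. By (i),
\[
\E\big[e^{V_{k+1}-V_k}\one\{T>k+1\}\mid\sF_k\big]\le\Big(\frac{1.01}e+\frac e{200}\Big)\one\{T>k\}\le e^{-1/2}\one\{T>k\}.
\]
Iterating and using $V_t\ge0$ proves (ii).

(iii) Let $Y_k=64^{\ell_k^+}\one\{T>k\}$, so that $Y_0=1$. If $\ell_k>0$, then (i) gives $\E[Y_{k+1}\mid\sF_k]\le(\frac1{64}+\frac{64}{200})Y_k\le Y_k/2$. If $\ell_k\le0$, then $Y_{k+1}\le64\cdot\one\{T>k\}$. So every partial sum $\Sigma$ of $\sum_k\E Y_k$ satisfies $\Sigma\le1+\Sigma/2+64\,\E T$. The claim follows because $T\ge1$.
\end{proof}

\subsection{High-Probability and Expected First-Order Oracle Complexity}

For $\delta\in(0,1]$, let $\Lambda_\delta=\omega\log_2(2\bar\sigma/\sigma_0)+\ln(1/\delta)$ and
\begin{equation}\label{eq:B}
\mathcal B(\delta)=C\chi Q\Big(\frac{\Delta+\epsilon_f\Lambda_\delta}{h(\bar\sigma)}+K^2\Lambda_\delta\Big),
\end{equation}
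where $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:first}
Under Assumptions \ref{ass:phi} and \ref{ass:noise}, Algorithm \ref{alg:first} satisfies $\E N_\epsilon\le\mathcal B(1)$. For every $\delta\in(0,1)$,
\[
\P\big(N_\epsilon>\mathcal B(\delta)\big)\le
\begin{cases}\delta&\text{in mode F},\\
\delta+C(\Delta/\epsilon_f+\Lambda_1)\,64^{-\omega}&\text{in mode G}.\end{cases}
\]
In particular, take mode F, $\omega=1$, and the least $K\in\{1,2,4,\dots\}$ with $K^3\ge p_1/p_2$. Then, for all $p_1,p_2\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
N_\epsilon\le C\Big(\frac1{p_1}+\frac1{p_1^{2/3}p_2^{1/3}}\Big)\frac{\Delta\sqrt{\bar\sigma}}{\epsilon^{3/2}}
+C\,\frac{\log_2(2\bar\sigma/\sigma_0)+\ln(1/\delta)}{\min\{p_1,p_2\}} .
\end{equation}
\end{theorem}
\begin{proof}
Iteration $k$ costs at most $C\chi Qn_k$ calls. The function $h(\sigma)$ is nonincreasing and $\sigma^2h(\sigma)$ is nondecreasing. Hence $h(\sigma^*)\ge h(\bar\sigma)/4$ and
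\begin{equation}\label{eq:nk}
n_k\le2\cdot4^{\ell_k^+/\omega}n^*,\qquad\text{where }n^*=G/h(\sigma^*).
\end{equation}
We also have $V_0\le800\Delta/G+\Lambda_1$ and $\Lambda_1\ge1$. Therefore
\begin{equation}\label{eq:conv}
n^*\big(1+V_0+\ln(1/\delta)\big)\le C\Big(\frac{\Delta+\epsilon_f\Lambda_\delta}{h(\bar\sigma)}+K^2\Lambda_\delta\Big).
\end{equation}
The bound in expectation follows from \eqref{eq:nk}, \eqref{eq:conv} and Theorem \ref{thm:process}(ii)--(iii).

By Theorem \ref{thm:process}(ii), $T\le\lceil2V_0+2\ln(1/\delta)\rceil$ with probability at least $1-\delta$. On this event \eqref{eq:conv} gives $N_\epsilon\le\mathcal B(\delta)$, provided that $n_k\le8n^*$ for all $k<T$. In mode F this always holds, since $\sigma_k$ is allowed and so $n_k=K^2$. In mode G it can fail only if $\ell_k>\omega$ for some $k<T$. By Theorem \ref{thm:process}(iii) and Markov's inequality, that has probability at most $130\cdot64^{-\omega}\E T$. Moreover, $\E T\le C(\Delta/\epsilon_f+\Lambda_1)$.

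For \eqref{eq:main}, note that $h(\bar\sigma)=\epsilon^{3/2}/\sqrt{\bar\sigma}\ge\epsilon_f$ in mode F. The choice of $K$ gives $Q\le2K/p_1$ and $K\le\max\{1,2(p_1/p_2)^{1/3}\}$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The algorithm does not depend on $\delta$, so \eqref{eq:main} is an exponential tail bound. In mode G a given confidence is obtained by taking $\omega$ logarithmically large. Using an update factor close to one for this purpose is an idea from \cite{JSX}.
\item The bound is also stronger for the oracles of \cite{SX}. There the coefficient of $\Delta\epsilon^{-3/2}$ is of order $(L+L_H+\kappa_g+\kappa_H)^{3/2}/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest regularization parameter. Here it is of order $(\sigma_0+L_H+\kappa_g+\kappa_H)^{1/2}$, and a small $\sigma_0$ costs only an additive logarithm.
\item We have not tried to reduce the absolute constants, which are far too large for practical use. Unlike \cite{SX}, we take the subproblems to be solved exactly. This requires no oracle calls.
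\end{enumerate}
\end{remark}

\section{Second-Order Audited Regularization}\label{sec:second}

Now let $\gamma<\infty$. Negative curvature cannot be read from an outdated Hessian, so we take $K=1$ and replace \eqref{eq:step} by a cubic step of bounded length. The result is Algorithm \ref{alg:second}.

\begin{algorithm2e}[ht]
\caption{Second-Order Audited Adaptive Regularization}\label{alg:second}
Run Algorithm \ref{alg:first} with $K=1$, the given $\gamma$, and the following stage from a point $y$.

\textbf{a.} Compute $H=\Hess(y,9)$ and request a gradient estimate $\tilde g$ at $y$.

\textbf{b.} Compute $s\in\arg\min_{\norm s\le r}\ \tilde g^Ts+\frac12s^THs+\frac\sigma3\norm s^3$. The trial point is $y+s$.

\textbf{c.} Request a gradient estimate $g$ at $y+s/2$ and set $A=g^Ts$. End at $y^+=y+s$ if $A\le0$ and at $y^+=y$ otherwise.
\end{algorithm2e}

This stage again consists of two requests and one step of length at most $D=r$, and it ends by the same rule. Lemmas \ref{lem:harm}, \ref{lem:tournament} and \ref{lem:audit} therefore hold with the same proofs. Only Lemma \ref{lem:stage} has to be replaced.

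\begin{lemma}[Gain of a cubic stage]\label{lem:cubic}
Let $\sigma$ be large. If $H$ is accurate and $y+s$ is not $(\epsilon,\gamma)$-stationary, then \eqref{eq:gain} holds with $K=1$.
\end{lemma}
\begin{proof}
Let $e$ and $\tilde e$ be the errors in $g$ and $\tilde g$, and put $q=\tilde g^Ts+\frac12s^THs$. Comparison with the zero step gives $q\le-\sigma\norm s^3/3$. Since $\norm{g-\tilde g-Hs/2}\le e+\tilde e+\eta/2+L_Hr^2/8$, we have
\[
A\le q+r(e+\tilde e+\eta).
\]

We claim that $q\le-h/81+r\tilde e$. This is clear if $\norm s\ge r/3$. Otherwise $s$ is an interior minimizer, so $\tilde g+Hs=-\sigma\norm ss$ and $H\succeq-2\sigma\norm sI$. Then
\[
\lambda_{\min}(\nabla^2\phi(y+s))\ge-\tfrac23\sigma r-\eta/r-L_Hr\ge-\sigma r\ge-\gamma .
\]
The point $y+s$ must therefore violate the gradient condition, and so
\[
\sigma r^2\le\epsilon<\norm{\nabla\phi(y+s)}\le\sigma r^2/9+\tilde e+\eta .
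\]
This forces $r\tilde e\ge h/81$, and the claim follows from $q\le0$.

Thus $A\le-h/81+r(e+2\tilde e+\eta)$. It remains to use $e+2\tilde e\le\frac54\eta+(e^2+\tilde e^2)/\eta=\eta(\frac54+\sE)$.
\end{proof}

\subsection{High-Probability and Expected Second-Order Oracle Complexity}

\begin{theorem}\label{thm:second}
Under Assumptions \ref{ass:phi} and \ref{ass:noise}, the bounds of Theorem \ref{thm:first} in terms of $\mathcal B$ hold for Algorithm \ref{alg:second} and $N_{\epsilon,\gamma}$, with $K=1$. In particular, in mode F with $\omega=1$, for all $p_1,p_2\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
N_{\epsilon,\gamma}\le C\Big(\frac1{p_1}+\frac1{p_2}\Big)
\Big(\frac{\Delta\sqrt{\bar\sigma}}{\epsilon^{3/2}}+\frac{\Delta\bar\sigma^2}{\gamma^3}+\log_2\frac{2\bar\sigma}{\sigma_0}+\ln\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:stage} enters Corollary \ref{cor:progress}, Theorem \ref{thm:process} and the bounds in terms of \eqref{eq:B} only through \eqref{eq:gain}. Lemma \ref{lem:cubic} supplies that inequality. Here $Q=1/p_1+1/p_2$ and $1/h(\bar\sigma)=\max\{\sqrt{\bar\sigma}\epsilon^{-3/2},\bar\sigma^2\gamma^{-3}\}$, and $\epsilon_f\le h(\bar\sigma)$ in mode F.
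\end{proof}

The choice $\gamma=\sqrt\epsilon$ gives the second-order target of \cite{SX}.

\section{Lower Bounds}\label{sec:lower}

We now consider arbitrary randomized algorithms, which may know all parameters and may query anywhere. Put
\[
\varkappa=\max\Big\{1,\ \Big(\frac{p_1}{p_2}\Big)^{1/3},\ \Big(\frac{\epsilon_H^2}{L_H\epsilon}\Big)^{1/4}\Big\}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Delta,L_H,\epsilon,\epsilon_f,\epsilon_g>0$, $\epsilon_H\ge\theta\sqrt{L_H\epsilon}$, $\kappa_g=\kappa_H=0$ and $p_1,p_2\in(0,1]$. Let $m$ be even and sufficiently large. For every randomized algorithm, each statement below holds for some objective and oracles with these parameters.
\begin{itemize}
\item[(a)] If $c\Nd\ge\varkappa^2$, then $\P(N_\epsilon\le c\varkappa\Nd/p_1)\le1/2$.
\item[(b)] If $c\Nd\ge1$ and $\gamma=\sqrt{L_H\epsilon}$, then $\P(N_{\epsilon,\gamma}\le c\Nd/\min\{p_1,p_2\})\le1/2$.
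\end{itemize}
\end{theorem}

The proof uses randomly rotated chains \cite{CDHS} that are revealed at random times \cite{ACDFSW}. The saddle chain for (b) follows \cite{ACDFSS}. The blocks for (a) are in the spirit of \cite{Zhou}. They are arranged so that one Hessian exposes only boundedly many of them, a principle also used in \cite{Wu}. In \cite{Wu} a function value is charged like an exact gradient, whereas here it is $1/p_1$ times cheaper than an informative one, so we give a direct proof.

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.

\begin{definition}[Chain]
Let $F(w)=F_0(w)+\frac12\norm{w''}^2$ for $w=(w',w'')\in\R^d$, where $w''$ may be empty, and partition the coordinates into groups $1,\dots,n$. We call $F$ an $(n,j_1,j_2)$-chain if the following hold.
\begin{itemize}
\item[(C1)] $F_0$ is smooth, its derivatives of orders one to three are bounded, and $F_0(0)\le0$. Both $F_0(w)$ and $w^T\nabla F_0(w)$ are bounded below.
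\item[(C2)] If $w$ is supported on the first $k\ge0$ groups, then $\nabla F_0(w)$ is supported on the first $k+j_1$ groups, and the rows and columns of $\nabla^2F_0(w)$ on the first $k+j_2$ groups.
\end{itemize}
A point $w$ is \emph{early} if its last group has norm less than $1$.
\end{definition}

\begin{lemma}[Hiding a chain]\label{lem:hide}
Let $F$ be an $(n,j_1,j_2)$-chain with no early $(1,\gamma_0)$-stationary point, where $\gamma_0\in\{1,\infty\}$. Let $\zeta>0$, and let $m$ be even and sufficiently large. For every randomized algorithm there is a function $\tilde F$ on $\R^m$, with oracles of reliabilities $p_1,p_2$ and $\epsilon_f=\epsilon_g=\epsilon_H=\zeta$, $\kappa_g=\kappa_H=0$, such that:
\begin{itemize}
\item[(i)] $\tilde F(0)-\inf\tilde F\le-\inf F_0$, and $\sup\norm{\nabla^i\tilde F}\le\sup\norm{\nabla^iF_0}+2$ for $i=2,3$;
\item[(ii)] with probability at least $1/2$, none of the first $t=\lfloor n/(4\max\{j_1p_1,j_2p_2\})\rfloor$ queried or reported points is $(1/2,\gamma_0/2)$-stationary for $\tilde F$.
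\end{itemize}
If $j_1>0$ and the algorithm never calls $\SSO$, the term $j_2p_2$ may be omitted.
\end{lemma}
\begin{proof}
\emph{The function.} Write $x=(x',x'')\in\R^{m/2}\times\R^{m/2}$. Let $U=\operatorname{diag}(U',U'')$, where $U'$ and $U''$ are independent uniformly random matrices with orthonormal columns, one column for each coordinate of $w'$ and of $w''$. For $R\ge1$ set
\[
\tilde F(x)=\Big(1-\Psi\Big(\frac{\norm x}{4R}\Big)\Big)F_0(U^Tx)+\frac12\norm{x''}^2+M\int_0^{\norm x}\Psi\Big(\frac s{2R}\Big)\,ds .
\]
In this proof, implied constants may depend on $F_0$ but not on $m$, $U$ or $R$. The $i$th derivative of the cutoff is $O(R^{-i})$, and $F_0(U^Tx)=O(R)$ on its support. We can therefore choose $M=O(1)$ so that the gradient of the first term has norm at most $M-1$. Differentiating the cutoff or the integral contributes $O(1/R)$ to the second and third derivatives of $\tilde F$. This gives (i) for large $R$.

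If $\norm x\ge2R$, the radial derivative of $\tilde F$ is at least $1$. Suppose that $\norm x<2R$. Then $\nabla\tilde F(x)=v+\mu x$, where $v=U\nabla F_0(U^Tx)+(0,x'')$, $\mu\ge0$, and $\mu=0$ unless $\norm x\ge R$. By (C1), $v^Tx\ge-M'$ for a constant $M'\ge0$. Hence
\[
\norm{\nabla\tilde F(x)}^2\ge\norm v^2-2\mu M'+\mu^2R^2\ge\norm{\nabla F(U^Tx)}^2-(M'/R)^2 .
\]
Also, $U^T\nabla^2\tilde F(x)U=\nabla^2F(U^Tx)+O(1/R)$. Fix $R$ large. Every $(1/2,\gamma_0/2)$-stationary point $x$ of $\tilde F$ then has $\norm x<2R$, and $U^Tx$ is not early.

\emph{The oracles.} Let $[w]$ be $w$ with all entries of modulus at most $\nu$ set to zero. In the formulas for $\tilde F(x)$, $\nabla\tilde F(x)$ and $\nabla^2\tilde F(x)$, evaluate $F_0$ and its derivatives at $[U^Tx]$ instead of $U^Tx$. By (C1), we can choose $\nu<d^{-1/2}$ independently of $m$ so that the resulting errors are at most $\zeta/2$. The $\SZO$ returns the modified value. The $\SFO$ and $\SSO$ toss independent coins with head probabilities $p_1$ and $p_2$. They return the modified derivative on heads and zero on tails. We treat a report as a call to $\SZO$.

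\emph{Progress.} Start a counter $k$ at zero and raise it by $j_i$ whenever the oracle of order $i$ tosses heads. Consider an auxiliary run in which $[\,\cdot\,]$ also erases all groups beyond the value of $k$ before the call. Fix the coins and the random seed of the algorithm. By (C2) and induction, the history of this run, and hence its next query $x$, depends on $U$ only through the columns of the first $k$ groups.

Given those columns, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $m/2-d$. If $\norm x\le4R$, then $|u^Tx|>\nu$ has probability at most $16R^2/(\nu^2(m/2-d))$. For large $m$, a union bound shows that with probability at least $3/4$ this happens for no such column in the first $t$ calls. Answers at $\norm x>4R$ do not involve $U$. So on this event the auxiliary and actual runs coincide, and they reach no stationary point while $k<n$.

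After $t$ calls, $\E k\le t\max\{j_1p_1,j_2p_2\}\le n/4$, and the term $j_2p_2$ is absent if $\SSO$ is not called. Thus $k<n$ with probability at least $3/4$. This proves (ii) on average over $U$, and hence for some fixed $U$.
\end{proof}

The next chain contains stiff quadratic blocks, each of which takes $K$ gradients to cross. If all blocks were visible, a single Hessian would expose them. We therefore switch them on in batches of $K^2$, using a slowly moving coordinate.

\begin{lemma}[A chain that resists Hessians]\label{lem:chain}
Let $K,S\ge1$ be integers and $n_0=1+K^2(K+2)$. There is an $(Sn_0,1,n_0)$-chain with $\norm{\nabla F}>1$ at all early points and
\[
F_0\ge-CSK^2,\qquad\norm{\nabla^2F_0}\le CK^2,\qquad\norm{\nabla^3F_0}\le C .
\]
\end{lemma}
\begin{proof}
\emph{One block.} For $\xi\in\R^{3K}$, let $B\xi=(\xi_l-\xi_{l+1})_{l<3K}$. Define $a,b\in\R^{3K}$ by $a_l=K^{-3/2}\max\{K+1-l,0\}$ and $b_l=a_{3K+1-l}$. Then
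\[
\norm B\le2,\qquad\norm a=\norm b\le1,\qquad\norm{Ba}=\norm{Bb}=1/K .
\]
The kernel of $B^TB$ consists of the constant vectors. The vectors $a$ and $b$ have the same projection onto it, of squared norm $(K+1)^2/(12K^2)\ge1/12$. The other eigenvalues of $B^TB$ are at least $4\sin^2(\pi/(6K))\ge K^{-2}$. So $P=(I+24K^2B^TB)^{-1}$ is within $1/24$ of the projector onto the kernel, and
\begin{equation}\label{eq:P}
a^TPa,\ a^TPb,\ b^TPb\in[1/24,1].
\end{equation}

\emph{Construction.} Let $\Phi\ge0$ be smooth and nondecreasing, with $\Phi'$ compactly supported and $\Phi'\ge48$ on $[-49,49]$. Define the absolute constants
\[
M_0=\max\{\sup\Phi',\,\sup\Psi'\sup\Phi\},\qquad M_1=(2M_0+2)^2,\qquad M_2=6M_1\sup\Psi' .
\]
Let $\psi$ be smooth, nondecreasing and eventually constant on $[0,\infty)$, with $\psi(s)=12s$ on $[0,M_1]$. Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(t)=-(M_2+2)\Psi(|t|)\Psi(2K^2+2-t)$.

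The variables form a sequence of \emph{nodes}, divided into $S$ segments. Segment $s$ consists of a \emph{clock} $t_s\in\R$ followed by $K^2$ \emph{blocks} $\xi^i\in\R^{3K}$, $i\in I_s$. Node $i$ has an input $y_i$ and an output $z_i$. These are $t$ and $t-2K^2$ for a clock $t$, and $a^T\xi$ and $b^T\xi$ for a block $\xi$. Put $z_0=1$. Let $w'$ collect the clocks and $w''$ the blocks, and set
\[
F_0=-\sum_i\Psi(z_{i-1})\Phi(y_i)+\sum_{s=1}^S\Gamma(t_s)
+\sum_{s=1}^SK^6\,\Psi\Big(\frac{t_s}{2K^2}\Big)\,\psi\Big(\frac1{K^4}\sum_{i\in I_s}\norm{B\xi^i}^2\Big).
\]
We call the terms of the first sum \emph{links} and those of the last sum \emph{gates}.

\emph{Regularity.} Links with indices of the same parity involve disjoint variables, through linear forms of norm at most one. So the second and third derivatives of the first sum are at most $C$. The same holds for the second sum. The map $(t,v)\mapsto\Psi(t/2)\psi(\norm v^2)$ has derivatives of orders one to three bounded independently of the dimension. A gate is $K^6$ times this map at $K^{-2}(t_s,(B\xi^i)_{i\in I_s})$, so its $j$th derivative is at most $CK^{6-2j}$. Different gates involve disjoint variables. This proves the derivative bounds.

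The lower bound on $F_0$ holds because links are bounded, $\Gamma\ge-CK^2$, and gates are nonnegative. The functions $\Psi'$, $\Phi'$, $\psi'$ have compact support, and $t\Gamma'(t)$ is bounded below. Hence $w^T\nabla F_0(w)$ is bounded below, and (C1) holds.

\emph{Groups.} Each clock is a group. A block has $K+2$ groups: its first $K$ coordinates, each of its middle $K$ coordinates, and its last $K$ coordinates. Let $w$ be supported on the first $k$ groups. Link $i>1$ has zero derivatives at $w$ unless the last group of node $i-1$ is among them. In that case it involves only the first $k+1$ groups, as does link $1$. The term $\Gamma(t_s)$ and gate $s$ have zero derivatives unless $t_s$ is among the first $k$ groups. In that case they involve only the first $k+n_0$ groups. Their gradients reach at most group $k+1$, because $B^TB$ is tridiagonal. This proves (C2).

\emph{No early stationary point.} Suppose that $\norm{\nabla F(w)}\le1$. For the blocks $i\in I_s$ we have
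\begin{equation}\label{eq:balance}
(I+\mu_sB^TB)\xi^i=\alpha_ia+\beta_ib+u^i,\qquad\sum_i\norm{u^i}^2\le1,
\end{equation}
where $u^i=\nabla_{\xi^i}F(w)$. Here $\alpha_i=\Psi(z_{i-1})\Phi'(y_i)$ and $\beta_i=\Psi'(z_i)\Phi(y_{i+1})$ lie in $[0,M_0]$, with $\beta_i=0$ for the last node. Also $\mu_s=2K^2\Psi\psi'\ge0$, with the arguments of gate $s$. Apply $B$ to \eqref{eq:balance}. Since $I+\mu_sBB^T\succeq I$, we obtain $\norm{B\xi^i}\le2M_0/K+2\norm{u^i}$, and so $\sum_{i\in I_s}\norm{B\xi^i}^2\le M_1$. Thus $\psi$ is in its linear range. It follows that $\mu_s=24K^2\Psi(t_s/(2K^2))$ and that the derivative of gate $s$ in $t_s$ is at most $M_2$.

We now show by induction that all $z_i\ge1$. Suppose that $z_{i-1}\ge1$ and $z_i<1$.

If node $i$ is a clock, then $t<2K^2+1$, and the links and $\Gamma$ are nonincreasing in $t$. For $|t|\le1$ the gate has zero derivative, so $\partial_tF\le-\Phi'(t)\le-48$. For $|t|>1$ we have $\partial_tF\le\Gamma'(t)+M_2=-2$. Both contradict $\norm{\nabla F(w)}\le1$.

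If node $i$ is a block, the clock of its segment has output at least $1$ by induction, so $\mu_s=24K^2$. By \eqref{eq:P} and \eqref{eq:balance},
\[
z_i\ge(\alpha_i+\beta_i)/24-1,\qquad|y_i|\le\alpha_i+\beta_i+1 .
\]
The first inequality gives $\alpha_i+\beta_i<48$, and the second then gives $|y_i|<49$. But now $\alpha_i=\Phi'(y_i)\ge48$, a contradiction.

Hence the last output is at least $1$. Since $\norm b\le1$, the point $w$ is not early.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use $\phi(x)=\beta\rho^3\tilde F((x-x_0)/\rho)$, where $\tilde F$ comes from Lemma \ref{lem:hide}, $\beta=L_H/C_1$, and $C_1$ is a large absolute constant. The oracles are rescaled in the same way, with $\zeta$ small enough for the given error levels. Both chains below have third derivatives at most $C$, so $\nabla^2\phi$ is $L_H$-Lipschitz.

(a) Take the chain of Lemma \ref{lem:chain} with $K=\lfloor\varkappa\rfloor$, and choose $\rho$ by $\beta\rho^2=2\epsilon$. Then $\epsilon$-stationary points of $\phi$ correspond to $1/2$-stationary points of $\tilde F$. For large $C_1$,
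\[
\norm{\nabla^2\phi}\le CK^2\sqrt{2\beta\epsilon}\le\theta K^2\sqrt{L_H\epsilon}.
\]
The initial gap is at most $CSK^2\beta\rho^3$. This is at most $\Delta$ for $S=\lfloor c_1\Nd/K^2\rfloor$, with a small absolute constant $c_1$. If $c\le c_1$, then $S\ge1$.

If $\varkappa=(p_1/p_2)^{1/3}$, then $n_0p_2\le4K^3p_2\le4p_1$. Otherwise $\theta K^2\sqrt{L_H\epsilon}\le\epsilon_H$. In that case we let $\SSO$ always return zero, so that the algorithm can be simulated without it. Either way, Lemma \ref{lem:hide} shows that with probability at least $1/2$,
\[
N_\epsilon>\frac{Sn_0}{16p_1}\ge\frac{SK^3}{16p_1}\ge\frac{c_1\varkappa\Nd}{64p_1}.
\]

(b) The preceding construction, with $K=1$ and an $\SSO$ that returns zero, gives the bound $c\Nd/p_1$. For the bound $c\Nd/p_2$, let $\Omega$ be smooth, even, nondecreasing on $[0,\infty)$ and eventually constant, with $\Omega(s)=2s^2$ on $[-1,1]$. With $w_0=1$ and one coordinate per group, put
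\[
F(w)=F_0(w)=-\sum_{i=1}^n\Psi(|w_{i-1}|)\,\Omega(w_i).
\]
Since $\Omega'(0)=0$, this is an $(n,0,1)$-chain. It satisfies $F_0\ge-Cn$ and $\norm{\nabla^3F_0}\le C$.

Let $w$ be early, and let $i$ be the first index with $|w_i|<1$. If $|w_i|\le1/2$, then $\partial_i^2F(w)=-4$. Otherwise the terms of $\partial_iF(w)$ have the same sign, so $|\partial_iF(w)|\ge4|w_i|>2$. Hence $w$ is not $(1,1)$-stationary.

Choose $\rho$ by $\beta\rho=2\gamma$. Then $\beta\rho^2=4C_1\epsilon\ge2\epsilon$, so an $(\epsilon,\gamma)$-stationary point of $\phi$ gives a $(1/2,1/2)$-stationary point of $\tilde F$. Since $\beta\rho^3=8C_1^2\epsilon^{3/2}/\sqrt{L_H}$, the gap is at most $\Delta$ for $n=\lfloor c_2\Nd\rfloor$, with a small absolute constant $c_2$. By Lemma \ref{lem:hide}, $N_{\epsilon,\gamma}>n/(4p_2)$ with probability at least $1/2$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In the setting of Theorem \ref{thm:lower}, take mode F with $\omega=1$ and $\sigma_0=L_H/\theta^2$, and let $\epsilon_f,\epsilon_g$ satisfy Assumption \ref{ass:noise}. If $K$ is the least power of two with $K\ge\varkappa$, then $\bar\sigma=\sigma_0$ and $Q\le4\varkappa/p_1$. So Theorem \ref{thm:first} matches (a), and the first-order complexity is $\Theta(\varkappa\Nd/p_1)$. For $\epsilon_H=\theta\sqrt{L_H\epsilon}$, Theorem \ref{thm:second} matches (b). Both bounds in \eqref{eq:headline} are therefore optimal.
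\item The lower bounds permit arbitrarily small positive $\epsilon_f$ and $\epsilon_g$. The parts of the proof that involve $p_2$ also permit any $\epsilon_H>0$. For $p_2>p_1$, the bound $\Nd/p_1$ uses the assumption on $\epsilon_H$, and we do not claim that it is optimal for much more accurate Hessians.
\end{enumerate}
\end{remark}

\section{Sample Complexity}\label{sec:sample}

We close with \textbf{expectation minimization}, where $\phi(x)=\E_{d\sim\mathcal D}[l(x,d)]$. Suppose that the sampled gradients and Hessians are unbiased and that, for all $x$,
\[
\E e^{|l(x,d)-\phi(x)|/v_f}\le2,\qquad
\E\norm{\nabla_xl(x,d)-\nabla\phi(x)}^2\le v_g^2,\qquad
\E\norm{\nabla_x^2l(x,d)-\nabla^2\phi(x)}_F^2\le v_h^2 .
\]
The conditions of \cite{SX}, where the dimension is treated as a constant, imply these. One sample of $l$ is an $\SZO(v_f)$. By Chebyshev's inequality, averages of $\lceil4v_g^2/\mu_1^2\rceil$ gradients and of $\lceil4v_h^2/\mu_2^2\rceil$ Hessians give $\SFO(3/4,1,0)$ and $\SSO(3/4,1,0)$. Let $\mathrm{TOC}_0$, $\mathrm{TOC}_1$ and $\mathrm{TOC}_2$ count the function, gradient and Hessian samples drawn in the first $T$ iterations.

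\begin{theorem}[Expected sample complexity of both methods]\label{thm:sample}
Let Assumption \ref{ass:phi} hold and let $\epsilon\in(0,1]$. Run Algorithm \ref{alg:first} with $K=1$, or Algorithm \ref{alg:second} with $\gamma=\sqrt\epsilon$, in mode G with $\omega=1$ and these oracles. Then
\[
\E\,\mathrm{TOC}_0\le C\Big(\frac\Delta{v_f}+\log_2\frac{2\bar\sigma}{\sigma_0}\Big),\qquad
\E\,\mathrm{TOC}_1=O(\epsilon^{-7/2}),\qquad
\E\,\mathrm{TOC}_2=O(\epsilon^{-5/2}).
\]
Here $\bar\sigma=\max\{\sigma_0,(L_H+2)/\theta\}$, and the implied constants depend only on $\Delta,L_H,\sigma_0,v_f,v_g,v_h$.
\end{theorem}
\begin{proof}
Every $\sigma$ is allowed, so Assumption \ref{ass:noise} holds. Mode G uses at most two function values per iteration. The first bound thus follows from Theorem \ref{thm:process}(ii).

Iteration $k$ makes at most $Cn_k\le C4^{\ell_k^+}n^*$ calls. Moreover, $r(\sigma_k)\ge2^{-\ell_k^+}r(\sigma^*)$ and $r(\sigma^*)=\Theta(\sqrt\epsilon)$. A call therefore uses $O(16^{\ell_k^+}\epsilon^{-2})$ gradient samples or $O(4^{\ell_k^+}\epsilon^{-1})$ Hessian samples. Finally, Theorem \ref{thm:process} and \eqref{eq:conv} give $n^*\E\sum_{k<T}64^{\ell_k^+}=O(\epsilon^{-3/2})$.
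\end{proof}

\begin{remark}
In \cite{SX}, function samples dominate the total, which is $O(\epsilon^{-9/2})$. Theorem \ref{thm:sample} keeps the derivative counts of that paper and lowers the expected total to $O(\epsilon^{-7/2})$. The method of \cite{HST} reaches $\tilde O(\epsilon^{-7/2})$ with common random numbers and additional regularity. Our total does not improve on the $O(\epsilon^{-3})$ obtained by variance reduction in \cite{ACDFSS}, which relies on unbiased samples and known problem constants. The optimality statements of this paper concern calls to oracles that may be biased and corrupted.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. \emph{NeurIPS}, 2025.
\bibitem{ACDFSS} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. \emph{COLT}, 2020.
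\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{BBD} A. S. Berahas, R. Bollapragada and W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.
\bibitem{CBS} L. Cao, A. S. Berahas and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. \emph{Math. Program.}, 2024.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. \emph{Math. Program.}, 2011.
\bibitem{CS} C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.}, 2018.
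\bibitem{CLLZ} L. Chen, C. Liu, L. Luo and J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
\bibitem{CMO} A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{DCJ} N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem{Fre} R. Freivalds. Probabilistic machines can use less running time. \emph{IFIP Congress}, 1977.
\bibitem{GJT} S. Gratton, S. Jerad and Ph. L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. arXiv:2407.08018, 2024.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. \emph{IMA J. Numer. Anal.}, 2018.
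\bibitem{HST} Y. Ha, S. Shashaani and Q. Tran-Dinh. Adaptive regularization within trust region methods for stochastic nonconvex optimization. arXiv:2604.15457, 2026.
\bibitem{JMP} R. Jiang, A. Mokhtari and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. \emph{STOC}, 2025.
\bibitem{JSX} B. Jin, K. Scheinberg and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. \emph{Math. Program.}, 2025.
\bibitem{MS} S. Mahalanabis and D. \v{S}tefankovi\v{c}. Density estimation in linear time. \emph{COLT}, 2008.
\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 2006.
\bibitem{SX} K. Scheinberg and M. Xie. First- and second-order stochastic adaptive regularization with cubics: high probability iteration and sample complexity. arXiv:2308.13161.
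\bibitem{SX2} K. Scheinberg and M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.
\bibitem{Sch} L. J. Schulman. Communication on noisy channels: a coding theorem for computation. \emph{FOCS}, 1992.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
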